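# Conical Loss Landscapes and Optimal 1/T Parameter Estimation in Oscillators with Irregular Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting an oscillator driven by an irregular input is difficult in practice, and the difficulty has been attributed to jumps in the input. On any finite horizon, however, the loss is smooth in the parameters whether or not the input jumps. We identify a mechanism that destroys smoothness as the horizon $T$ grows, and show that it also makes the data unusually informative. For a class of stable, randomly forced oscillators in any dimension, the expected loss grows linearly with the parameter error. Barriers of fixed height surround the true parameter within distance $O(1/T)$, so gradient flow fails with high probability from arbitrarily good fixed initial guesses. Yet the minimax rate for the entire parameter vector is $1/T$, in place of the classical $1/\sqrt T$. A predictor–corrector scheme attains this rate in time $O(T)$ without an initial guess. For weakly forced limit cycles, the hypotheses reduce to conditions on the frequency and the phase response curve. We verify them for the human circadian pacemaker model at almost every parameter vector.

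## 1. Introduction

A least-squares problem can be hard because the data say too little about the parameters. It can also be hard because they say so much that the loss varies on very small scales. The two situations call for different remedies.

The distinction matters for non-autonomous equations

$$\dot y=F(y,p,S(t)),\qquad p\in P\subset\mathbb R^d,\tag{1}$$

with a known input $S$ and a known initial state. Given observations $Y_n=h(y(n;p_o))+\sigma\xi_n$, one estimates $p_o$ by minimizing

$$L_T(q)=\frac1T\sum_{n=1}^T|h(y(n;q))-Y_n|^2.\tag{2}$$

Jo et al. (2025) and Gu et al. (2026) report that standard optimizers fail when $S$ switches irregularly, a main example being the circadian pacemaker under measured light. They attribute this to a non-smooth loss and respond by smoothing $S$. Their work raises three questions. In what sense is the loss non-smooth, given that it is $C^\infty$ in $q$ whenever $F$ and $h$ are? Why does descent fail? What accuracy is attainable without a good initial guess, and at what cost?

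In this paper, we answer these questions for stable oscillators observed over long horizons. Two copies of the system whose parameters differ by $\delta$ usually stay $O(\delta)$ apart, which suggests a loss of order $\delta^2$. But the state winds around a circle, and the flow cannot shrink a loop that winds around it. Rare stretches of input therefore pull the two copies far apart. We prove that this happens about once in every $1/\delta$ steps, even for parameters that do not affect the mean frequency. These events dominate both the loss and the information in the data.

## 2. Related Works

The convergence results of Jo et al. (2025) and Gu et al. (2026) concern minimizers of smoothed problems on a fixed horizon. Jo (2026) studies heat regularization of objectives that are assumed to have a power-law singularity. Ribeiro et al. (2020) give upper bounds on how the Lipschitz constants of (2) can grow with $T$. These results do not show that a singularity or a barrier actually forms.

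Classical prediction-error theory gives the rate $T^{-1/2}$ under moment stability conditions (Ljung & Caines, 1979). Faster rates are known for special parameters, such as the frequency of an unforced oscillation (Hannan, 1973) or the location of a discontinuity (Ibragimov & Has'minskii, 1981). Here the model is smooth and every parameter has rate $1/T$. We are not aware of an earlier result of this kind for forced oscillators.

Intermittent phase slips under common noise are known in physics. They have been analyzed through reduced phase equations, with a frequency mismatch or independent noise as the perturbation (Teramae & Tanaka, 2004; Goldobin & Pikovsky, 2005; Yoshimura et al., 2007). This is the closest precedent for Theorem 3.1. That topology obstructs moment stability is an observation of Elworthy; see Elworthy & Rosenberg (1996).

Several tools are borrowed. Our mean phase is a discrete-time version of that of Schwabedal & Pikovsky (2013), and our use of it imitates Tanaka's formula. Powers of the distance as Lyapunov functions follow Baxendale & Stroock (1988). Invariant cones for oscillators appear in Forni & Sepulchre (2016). The mixing argument in Appendix E follows the strategy of Hairer & Mattingly (2008). Lengthening the horizon gradually is established practice (Pires et al., 1996; Persson et al., 2026); what we add is a proof of optimal accuracy at linear cost.

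## 3. Main Results

Section 4 gives the setting and Assumptions 1–5. The first four require mixing, a negative Lyapunov exponent, identifiability, and that every parameter acts on the phase. The fifth requires that the phase is the dominant direction and that a common input can bring any two states together. Positive constants $c,C$ do not depend on $T$, $q$, $p_o$ or the initial state.

### 3.1. Loss of Smoothness under Irregular Forcing

Let $D_T(q)=\sum_{n=1}^T|h(y(n;q))-h(y(n;p_o))|^2$.

**Theorem 3.1.** *Under Assumptions 1–4, for all $q\in P$ and $T\ge1$,*

$$\mathbb P\big(D_T(q)<cT|q-p_o|\big)\le Ce^{-cT|q-p_o|}.$$

*Under Assumptions 1–5,*

$$c|q-p_o|-C/T\ \le\ \mathbb E\,[L_T(q)-L_T(p_o)]\ \le\ C|q-p_o|.$$

On long horizons, the expected loss therefore lies between two cones with vertex $p_o$.

### 3.2. Failure of Descent from Good Initial Guesses

A cone by itself would be easy to descend. The realized loss has additional structure that the expectation hides.

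**Theorem 3.2.** *Suppose Assumptions 1–5 hold, $h(y)=y$ and $\sigma=0$. For every $\eta>0$ there are $R,\lambda,r>0$ such that the following hold for all large $T$.*

1. *With probability at least $1-\eta$, the connected component of $p_o$ in $\{L_T\le\lambda\}$ lies within distance $R/T$ of $p_o$.*
2. *For each $q\in P$ with $R/T<|q-p_o|\le r$, with probability at least $1-2\eta$ there is no continuous path from $q$ to $p_o$ along which $L_T$ is nonincreasing.*

In particular, gradient flow started at such a $q$ does not converge to $p_o$, even though the whole state is observed without noise.

### 3.3. Optimal Estimation by a Predictor–Corrector Scheme

**Theorem 3.3.** *Let $\sigma>0$.*

1. *Under Assumptions 1–4, there is $b>0$ such that any minimizer of $L_T$ over a grid of mesh $T^{-b}$ has error at most $C(\log T)/T$ with probability at least $1-C/T$.*
2. *Under Assumptions 1–5, for every $R\ge1$, the scheme of Section 4.3 solves (1) on at most $CR^{2d}T$ unit time intervals and returns $\hat p$ with*
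$$\sup_{p_o\in P}\mathbb P\big(|\hat p-p_o|>R/T\big)\le C/R.$$
3. *Under Assumptions 1–5, every estimator $\tilde p$ satisfies $\sup_{p_o\in P}\mathbb P(|\tilde p-p_o|\ge c/T)\ge1/4$.*

Thus the minimax rate is $1/T$, and it is reached at the cost of a bounded number of evaluations of $L_T$.

### 3.4. Limit Cycles and the Circadian Pacemaker

Suppose that $\dot y=F(y,p_*,0)$ has a hyperbolic attracting cycle. For $p$ near $p_*$, let $\nu(p)$ be its frequency, $\Theta(y,p)\in\mathbb R/\mathbb Z$ the asymptotic phase, and $\Gamma(\theta,p)$ the point of the cycle with phase $\theta$. Fix a bounded measurable pulse shape $\varsigma$ on $[0,1)$, and let $f(y,p,u)$ be the time-one map of (1) under the input $u\varsigma$. The *phase response curve* is

$$Z(\theta,p)=\partial_u\,\Theta\big(f(\Gamma(\theta,p),p,u),p\big)\big|_{u=0}.$$

We drive the system by $S(t)=\varepsilon\omega_n\varsigma(t-n)$ on $[n,n+1)$, with independent $\omega_n$ uniform on $[0,1]$. Below, a prime denotes $\partial_\theta$, and $\partial_v$ is the derivative in the parameter direction $v$.

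**Theorem 3.4.** *Suppose that at $p_*$ the frequency $\nu$ is irrational and*

- *(P1) $Z$ has no period in $(0,1)$;*
- *(P2) there are no $v\ne0$ and $w\in\mathbb R$ with $\partial_v\nu=0$ and $\partial_vZ+wZ'\equiv0$.*

*Then, for every sufficiently small $\varepsilon>0$, Assumptions 1–5 hold with $h(y)=y$, for a tube $K$ around the cycle and a box $P$ centered at $p_*$.*

Condition (P2) says that each parameter direction changes either the frequency or the response curve, other than by a shift. Since $\varsigma$ may be a smooth bump, all the phenomena above occur for $C^\infty$ inputs as well as for discontinuous ones.

The pacemaker model of Forger et al. (1999) is

$$\dot y_1=\tfrac{\pi}{12}(y_2+B),\qquad \dot y_2=\tfrac{\pi}{12}\big[\gamma(y_2-\tfrac43y_2^3)-y_1(\Omega^2+kB)\big],$$

$$\dot y_3=60[S(1-y_3)-\beta_0y_3],\qquad B=GS(1-y_3)(1-0.4y_1)(1-0.4y_2).$$

Here $\Omega=24/(0.99669\,\tau_c)$, the constant $\beta_0>0$ is known, and $S$ is a known function of the light intensity.

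**Corollary 3.5.** *Let $\varsigma\equiv1$. For almost every $p_*=(\tau_c,\gamma,G,k)\in(0,\infty)^4$, the pacemaker satisfies the hypotheses of Theorem 3.4. Under sufficiently dim random light, Theorems 3.1–3.3 therefore apply near $p_*$ to all four parameters jointly, with $(y_1,y_2)$ observed.*

## 4. Methodology

### 4.1. Description of the system and its inputs

The field $F$ is $C^\infty$, the output $h$ is Lipschitz, and $P$ is a compact box with nonempty interior. The $\xi_n$ are independent standard Gaussian vectors, independent of the input.

On $[n,n+1)$ the input is $S(t)=s(\omega_n,t-n)$. The $\omega_n$ are i.i.d., and their law has compact support $U$ in a metric space. The function $s$ is bounded, and $\omega\mapsto s(\omega,\cdot)$ is continuous into $L^1[0,1]$. This includes random levels and random on–off times. Any sequence in $U$ is called an *admissible input*.

The initial state lies in a compact connected domain $K$ with smooth boundary, which is forward invariant for all $p\in P$ and all admissible inputs. A smooth map $\Theta:K\to\mathbb R/\mathbb Z$ records the phase.

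### 4.2. Assumptions

Let $x_n$ be the solution at time $n$ with parameter $p$ and $x_0=x$. Put

$$A_n=\partial x_n/\partial x,\qquad B_n=\partial x_n/\partial p,\qquad Q_p\phi(x)=\mathbb E\,\phi(x_1).$$

**Assumption 1 (Mixing).** $\|\nabla Q_p^n\phi\|_\infty\le Ce^{-cn}\|\nabla\phi\|_\infty$ for all $\phi\in C^1(K)$, $p\in P$ and $n\ge0$.

**Assumption 2 (Stability).** For some $n$, $\sup_{x,p}\mathbb E\log\|A_n\|<0$.

**Assumption 3 (Identifiability).** For any two distinct points of $K\times P$, some admissible input produces different outputs at some time $n\ge1$.

By Lemma A.2, the limit $\ell_p(x)=\lim_n\mathbb E[d\Theta(x_n)A_n]$ exists. The number $\ell_p(x)z$ is the expected permanent phase shift caused by a displacement $z$.

**Assumption 4 (Every parameter acts on the phase).** For each $p,x,z$ and $v\ne0$, there is no continuous $\varphi:K\to\mathbb R$ such that $\ell_p(x_n)(A_nz+B_nv)=\varphi(x_n)$ for all $n\ge0$ and all admissible inputs.

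Some condition of this kind is necessary. A parameter that only changes coordinates, while fixing the initial state, has excess loss $O(|q-p_o|^2)$. Topology also enters here: if $\Theta$ has a real-valued lift on $K$, then Assumption 1 forces $\ell_p=0$.

**Assumption 5 (Dominant phase and synchronization).**

(a) There are $\Lambda$ and $k_0$, with $\Lambda\min_K|d\Theta|>1$, such that the cones $\mathcal C_x=\{z:|z|\le\Lambda\,d\Theta(x)z\}$ satisfy $A_{k_0}(\mathcal C_x\setminus\{0\})\subset\operatorname{int}\mathcal C_{x_{k_0}}$ for all $x$, $p$ and admissible inputs.

(b) For each $p$, any two states can be brought arbitrarily close by a common admissible input.

### 4.3. Development of the predictor and corrector

A *grid of mesh* $\eta\le1$ is a rectangular lattice in $P$ whose spacings are comparable to $\eta$ and which comes within $\eta$ of every point of $P$. Let $N=\lceil\log_2T\rceil$. For $j=N,\dots,0$, set $T_j=\lceil2^{-j}T\rceil$ and $R_j=R(j+1)^2$, and let $\mathcal G_j$ be a grid of mesh $1/(R_jT_j)$.

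*Predictor.* At level $N$, the candidates are all points of $\mathcal G_N$. At level $j<N$, they are the points of $\mathcal G_j$ within $2R_{j+1}/T_{j+1}$ of $\hat p_{j+1}$.

*Corrector.* Let $\hat p_j$ minimize $L_{T_j}$ over the candidates.

The output is $\hat p=\hat p_0$. Every level uses the original, unsmoothed input.

## 5. Conclusion

For irregularly forced oscillators, rare separations of nearby trajectories make the loss conical, obstruct descent, and allow all parameters to be estimated at rate $1/T$. Continuation in the horizon recovers this information in linear time.

The constants depend on the input amplitude, so the results do not by themselves explain experiments on short records. Theorem 3.2 concerns continuous descent on the original loss. It does not cover methods that step over barriers or change the objective, such as that of Gu et al. Dependent input blocks and systems without an attracting oscillation remain open.

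## A. Preliminaries

### A.1. Notation

The trajectories $x_n$ and $y_n$ share an input and have parameters $p$ and $q=p+v$. We write $\delta=|v|$ and $\Delta_n=y_n-x_n$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in parameters, states and inputs. Any two points of $K$ are joined within $K$ by a path of length at most $C$ times their distance. Hence, for fixed $n$,

$$\Delta_n=A_n\Delta_0+B_nv+O(|\Delta_0|^2+\delta^2).\tag{3}$$

A *lift* of $x$ is a pair $\tilde x=(x,\vartheta)$ with $\vartheta\in\mathbb R$ and $\vartheta\equiv\Theta(x)\bmod1$. Lifts are continued along the flow. Fix a small $r_0>0$. If $|x-y|\le r_0$, the difference of the lifted phases is within $C|x-y|\le1/4$ of an integer, which we call the *lag*. The phase advance in one step is Lipschitz in the state and the parameter. So the lag does not change from time $n$ to time $n+1$ when $|\Delta_n|,|\Delta_{n+1}|,\delta\le r_0$.

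We often use the following *compactness principle*. Suppose that, for every configuration of states and parameters in a compact set, some finite admissible input makes a continuous quantity positive. Then there are $k$ and $c>0$ such that, from every configuration in a neighborhood of that set, the quantity exceeds $c$ at some time $n\le k$ with probability at least $c$. This follows from a finite subcover, because nonempty open subsets of $U^n$ have positive probability.

### A.2. Small moments and the mean phase

**Lemma A.1.** *Under Assumption 2, there are $\kappa\in(0,1)$ and $C_1\ge1$ such that $\mathbb E\|A_n\|^\kappa\le Ce^{-cn}$ and $\mathbb E\|B_n\|^\kappa\le C_1$ for all $n$.*

*Proof.* For the $n$ in Assumption 2, $\log\|A_n\|$ is bounded. Hence $\mathbb E\|A_n\|^\kappa\le1-c\kappa+C\kappa^2<1$ for small $\kappa$. The Markov property gives the first bound. The matrix $B_n$ is a sum, over $j\le n$, of $\partial x_n/\partial x_j$ times a bounded matrix. Subadditivity of $t^\kappa$ gives the second bound. ∎

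**Lemma A.2.** *Under Assumption 1, there are $\chi_p\in C^1(K)$ and $\rho_p\in\mathbb R$ such that $M_p(\tilde x)=\vartheta+\chi_p(x)$ satisfies $\mathbb EM_p(\tilde x_1)=M_p(\tilde x)+\rho_p$ and $dM_p=\ell_p$. There are also row vectors $g_p(x)$ and $\beta_p$ with*

$$\mathbb E[\ell_p(x_1)A_1]=\ell_p(x),\qquad \mathbb E[\ell_p(x_1)B_1+g_p(x_1)]=g_p(x)+\beta_p.\tag{4}$$

*The functions $\ell,g,\beta$ are jointly continuous in $(x,p)$.*

*Proof.* By Assumption 1, $Q_p^n\phi$ converges to a constant $\mu_p(\phi)$, with error at most $Ce^{-cn}\|\nabla\phi\|_\infty$. Let $\alpha_p(x)$ be the expected advance of the lifted phase in one step. Put

$$\rho_p=\mu_p(\alpha_p),\qquad\chi_p=\sum_{j\ge0}(Q_p^j\alpha_p-\rho_p).$$

The series converges in $C^1$, uniformly in $p$, and gives the identity for $M_p$. Since $\mathbb E\vartheta_n=\vartheta+\sum_{j<n}Q_p^j\alpha_p(x)$, we have $dM_p=\ell_p$. Differentiating the identity gives the first equation in (4).

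Let $b(x)=\mathbb E[\ell_p(x_1)B_1]$. The series for $\ell_p$ gives a decomposition $b=\sum_jb_j$ with $\|b_j\|_\infty\le Ce^{-cj}$ and, by the chain rule, $\|\nabla b_j\|_\infty\le C^{j+1}$. Therefore

$$\|Q_p^nb_j-\mu_p(b_j)\|_\infty\le C\min(e^{-cj},C^je^{-cn}),$$

which is summable over $(n,j)$. Take $\beta_p=\sum_j\mu_p(b_j)$ and $g_p=\sum_n(Q_p^nb-\beta_p)$. All the limits are uniform, which gives continuity. ∎

We now drop the subscript $p$. For $z_n=A_nz+B_nv$, define

$$\zeta_n=\ell(x_n)z_n+g(x_n)v.$$

By (4), $\zeta_n-n\beta v$ is a martingale.

## B. Conical Growth of the Loss

**Purpose of the analysis.** We show that two trajectories separate at a rate proportional to $\delta$. There are three steps.

**Step B.1 (A martingale for the mismatch).** The corrected phase difference is a martingale up to an almost constant drift (Lemma B.1).

**Step B.2 (Separation).** A convex function of this difference gains $c\delta$ whenever the trajectories are $O(\delta)$ apart, and stability makes this happen often (Lemma B.2).

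**Step B.3 (Confinement).** Under Assumption 5, a single envelope controls all nearby trajectories at once (Lemmas B.3 and B.4).

**Lemma B.1.** *Let $X_n=M(\tilde y_n)+g(y_n)v-M(\tilde x_n)$. For arbitrary initial lifts,*

$$\mathbb EX_1-X_0=\beta v+o(\delta),\qquad |X_1-X_0|\le C(|\Delta_0|+\delta).$$

*Proof.* Let $y_1^*$ be the image of $y_0$ under the parameter $p$. By uniform continuity of $\ell$ and $g$,

$$M(\tilde y_1)+g(y_1)v=M(\tilde y_1^*)+\ell(y_1^*)(\partial_py_1^*)v+g(y_1^*)v+o(\delta).$$

Taking expectations and using Lemma A.2 gives the first claim. The second holds because $M(\tilde x_1)-M(\tilde x_0)$ is Lipschitz in $x_0$ and in the parameter of the trajectory. ∎

Put $\Phi(t)=\sqrt{t^2+\delta^2}$ and $\Psi(t)=\Phi(t)+2\operatorname{sgn}(\beta v)\,t$.

**Lemma B.2.** *Under Assumptions 1, 2 and 4, there are $k\ge1$ and $r,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $|\Delta_0|\le r$ with lag zero, and let $\tau=\min\{j:|\Delta_{jk}|>r\}$. Then, for every $J$,*

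$$\mathbb E\Psi(X_{k(J\wedge\tau)})-\Psi(X_0)\ge c\delta\,\mathbb E(J\wedge\tau)-C\delta^{1-\kappa}|\Delta_0|^\kappa.\tag{5}$$

*In particular, $\mathbb E\tau\le C/\delta$.*

*Proof.* Define $R_0$ by $R_0^\kappa=8C_1$. Form $\zeta_n$ with a unit parameter direction $\hat v$ and $|z|\le R_0$. By Assumption 4, $\zeta_n\ne\zeta_0$ for some $n$ and some input. The compactness principle gives $k$ with

$$\mathbb P\big(\max_{n\le k}|\zeta_n-\zeta_0|>c\big)\ge c.\tag{6}$$

Enlarge $k$ so that also $\mathbb E\|A_k\|^\kappa\le1/4$. Doob's inequality for $\zeta_n-n\beta\hat v$ turns (6) into

$$\operatorname{Var}\zeta_k+|\beta\hat v|\ge c.\tag{7}$$

Let $W=X_k-\mathbb EX_k$. The function $\Phi$ is convex and 1-Lipschitz. By Lemma B.1, for arbitrary initial lifts,

$$\mathbb E\Psi(X_k)-\Psi(X_0)\ge\mathbb E\Phi(X_0+W)-\Phi(X_0)+k|\beta v|-o(\delta)\ge-o(\delta).\tag{8}$$

Suppose that $|\Delta_0|\le R_0\delta$ with lag zero, and take $z=\Delta_0/\delta$ and $\hat v=v/\delta$. By (3), $X_n=\delta\zeta_n+o(\delta)$ for $n\le k$. Hence $|X_0|+|W|\le C\delta$, and $\Phi''\ge c/\delta$ on this range. The middle expression in (8) is then at least $c\delta\operatorname{Var}\zeta_k+\delta|\beta\hat v|-o(\delta)$. By (7), whenever the lag is zero,

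$$\mathbb E\Psi(X_k)-\Psi(X_0)\ge c_1\delta\,\mathbf 1\{|\Delta_0|\le R_0\delta\}-o(\delta).\tag{9}$$

Next, if $r$ is small and $|\Delta_0|,\delta\le r$, then (3) and Lemma A.1 give

$$\mathbb E|\Delta_k|^\kappa\le\tfrac12|\Delta_0|^\kappa+2C_1\delta^\kappa.\tag{10}$$

So the expected increase of $|\Delta|^\kappa$ is at most $2C_1\delta^\kappa-4C_1\delta^\kappa\mathbf 1\{|\Delta_0|>R_0\delta\}$.

For small $r$ and $\delta_0$, the lag stays zero through time $k\tau$. Combining the last bound with (9), the quantity

$$\Psi(X_{jk})-\frac{c_1}{4C_1}\delta^{1-\kappa}|\Delta_{jk}|^\kappa$$

has conditional expected increment at least $c_1\delta/2-o(\delta)\ge c_1\delta/4$ for $j<\tau$. Optional stopping gives (5). Since $|X_n|\le C$ through time $k\tau$, letting $J\to\infty$ gives $\mathbb E\tau\le C/\delta$. ∎

**Lemma B.3.** *At any $p$ where Assumptions 1, 4 and 5(a) hold, $\ell(x)z\ge c|z|$ for all $z\in\mathcal C_x$. If they hold on $P$, then $c$ is uniform in $p$.*

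*Proof.* Cone invariance gives $\ell(x)z=\lim_j\mathbb E[d\Theta(x_{jk_0})A_{jk_0}z]\ge0$. Suppose equality holds for some $z\ne0$. Then $\ell(x_{jk_0})A_{jk_0}z$ is nonnegative, continuous in the input, and has mean zero. It therefore vanishes for every admissible input.

For $j\ge1$, the vector $A_{jk_0}z$ is interior to a cone on which $\ell\ge0$, so $\ell(x_{jk_0})=0$. By (4), $\ell(x_n)=0$ for all $n$ and all inputs. This contradicts Assumption 4 with $\varphi=0$. Compactness gives $c$. ∎

**Lemma B.4.** *Suppose Assumptions 1–5 hold. Fix $x_0$, $p$, $a,\delta\ge0$, $m\ge1$ and $t\in(0,1]$. With probability at least $1-C(a+m\delta)/t$, all trajectories with $|\Delta_0|\le a$ and $|q-p|\le\delta$ simultaneously satisfy $\max_{n\le m}|\Delta_n|\le t$.*

*Proof.* Let $k$ be a multiple of $k_0$, and let $0\ne z\in\mathcal C_x$. The positive ratio $\varrho=\ell(x_k)A_kz/\ell(x)z$ has mean 1, while $\mathbb E\varrho^\kappa\le Ce^{-ck}$. By Hölder's inequality we can fix $k$ so that $\mathbb E\varrho^{3/2}\ge2$ for all $x,p,z$.

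Let $e_x$ be a fixed multiple of $\nabla\Theta(x)$, large enough that $e_x+z\in\mathcal C_x$ whenever $|z|\le1$. Write $A^{(j)}=\partial x_{(j+1)k}/\partial x_{jk}$ and define the envelope

$$\psi_0=ae_{x_0},\qquad H_j=\ell(x_{jk})\psi_j,\qquad \psi_{j+1}=A^{(j)}\psi_j+C_2(H_j^2+\delta)e_{x_{(j+1)k}}.$$

We claim that $\psi_j\pm\Delta_{jk}\in\mathcal C_{x_{jk}}$ for every trajectory in question. This holds for $j=0$. If it holds for $j$, Lemma B.3 gives $|\Delta_{jk}|\le CH_j$. Then (3) gives $\Delta_{(j+1)k}=A^{(j)}\Delta_{jk}+O(H_j^2+\delta)$, and the claim follows for $j+1$ if $C_2$ is large. Consequently

$$|\Delta_n|\le C(H_j+\delta)\qquad\text{for }jk\le n\le(j+1)k.\tag{11}$$

Conditionally on the past, $\mathbb EH_{j+1}\le H_j+C(H_j^2+\delta)$ and $\mathbb EH_{j+1}^{3/2}\ge2H_j^{3/2}$. So $V_j=H_j-H_j^{3/2}$ has expected increment at most $-H_j^2+C\delta$ while $H_j\le t_0$, for a small constant $t_0$.

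Let $a,\delta,t\le t_0$ and $\tau'=\min\{j:H_j>t\}$. If $t_0$ is small, then $H_j\le1/4$, and hence $V_j\ge H_j/2$, for all $j\le\tau'$. Optional stopping gives

$$\frac t2\,\mathbb P(\tau'\le J)+\mathbb E\sum_{j<\tau'\wedge J}H_j^2\le C\big(a+\delta\,\mathbb E(\tau'\wedge J)\big).\tag{12}$$

The lemma is trivial unless $a$ and $\delta$ are below a small multiple of $t$. In that case it follows from (11) and (12), with $J=\lfloor m/k\rfloor$ and $t$ replaced by a small multiple of itself. ∎

**Proof of Theorem 3.1.** Take $p=p_o$ and $q\ne p$.

*Lower bound.* If $\delta\le\delta_0$, Lemma B.2 shows that any pair of states reaches $|\Delta_n|>r$ within $C/\delta$ steps with probability at least $1/2$. Apply Assumption 3 and the compactness principle to the configurations with $|x-y|\ge r$ or $|p-q|\ge\delta_0$. From any of them, the outputs differ by at least $c$ within a bounded time, with probability at least $c$.

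Thus, for every $\delta$, each window of $\lceil C/\delta\rceil$ steps adds at least $c$ to $D_T$ with conditional probability at least $c$. For each fixed $t>0$ this gives

$$\mathbb Ee^{-tD_T(q)}\le Ce^{-c_tT\delta}.\tag{13}$$

Markov's inequality gives the first claim. Since $\mathbb E[L_T(q)-L_T(p)]=\mathbb ED_T(q)/T$, the lower bound in the second claim follows.

*Upper bound.* It suffices to show that, when $\Delta_0=0$,

$$\mathbb E\sum_{n\le T}|\Delta_n|^2\le CT\delta.\tag{14}$$

We may assume that $\delta$ is small. Use the notation of Lemma B.4 with $t=t_0$. Fix $a>0$ so small that $H_0\le t_0$ and (12) gives $\mathbb P(\tau'\le J)\le\frac12+C\delta\,\mathbb E(\tau'\wedge J)$.

Cut time into alternating tracking and recovery periods. A tracking period starts a fresh envelope and lasts $k\tau'$ steps. The first starts at time 0 with $a$ replaced by 0, so for it the term $\frac12$ is absent. A recovery period lasts until $|\Delta_n|\le a$. By Assumption 5(b) and the compactness principle, its conditional expected length is at most $C$.

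Let $N$ be the number of tracking periods completed by time $T+k$. Apart from the first, at most $N$ tracking periods have started by then. Apply (12) to each, with $J$ the number of whole blocks remaining. This gives $\mathbb EN\le\frac12\mathbb EN+CT\delta$, so $\mathbb EN\le CT\delta$.

By (11) and (12), tracking periods contribute at most $C(\mathbb EN+T\delta)$ to (14). Recovery periods contribute at most $C\,\mathbb EN$. ∎

## C. Barriers around the True Parameter

We compare lags at a bounded number of checkpoint times, in two steps.

**Step C.1 (Slips).** No parameter at distance $R/T$ keeps its trajectory close to the true one, with lag zero, at every checkpoint.

**Step C.2 (Rigidity).** As the parameter varies, the lag at a checkpoint can change only if the trajectories stay apart for a time proportional to $T$.

**Lemma C.1.** *There is $c_2>0$ such that for every small $\delta>0$ there is an integer $m$, with $c\le m\delta\le C$, having the following property. If $\tilde y_0=\tilde x_0$ and $|q-p|=\delta$, then*

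$$\mathbb P\big(|M(\tilde y_m)-M(\tilde x_m)|\ge c_2\big)\ge c_2.$$

*Proof.* Use $k,r,\tau$ from Lemma B.2. Let $J=\lceil\eta_0/\delta\rceil$ and $m=kJ$. By Lemma B.4, a small constant $\eta_0$ ensures $\mathbb P(\tau\le J)\le1/2$. Using (5) up to $\tau$ and (8) afterwards,

$$\mathbb E\Psi(X_m)\ge c\delta J/2-o(1).$$

Since $\Psi(t)\le3|t|+\delta$, we obtain $\mathbb E|X_m|\ge c$. On the other hand, splitting $X$ into drift and martingale parts and using Lemma B.1 and (14) gives $\mathbb EX_m^2\le C$. The Paley–Zygmund inequality proves the claim, because $g(y_m)v=O(\delta)$. ∎

**Proof of Theorem 3.2.** Let $p=p_o$ and $\delta=R/T$. Put $\mathcal B=\{q\in P:|q-p|\le\delta\}$ and $\Sigma=\{q\in P:|q-p|=\delta\}$. With $m$ from Lemma C.1, the checkpoints are $t_i=im$ for $0\le i\le I=\lfloor T/m\rfloor$. Note that $cR-1\le I\le CR$.

*Step C.1.* Choose $t\le r_0$ so that the values of $M$ differ by at most $c_2/4$ at points within distance $t$ and with lag zero. Choose $a\le t$ so that the failure probability in Lemma B.4, with radii $a$ and $a\delta$ and horizon $m$, is at most $c_2/2$. Neither choice depends on $R$ or $T$. Cover $\Sigma$ by at most $C$ balls of radius $a\delta$ with centers $q_l\in\Sigma$.

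For $i<I$, let $\tilde y^*$ be the trajectory with parameter $q_l$ restarted from $\tilde x_{t_i}$. Let $E_{i,l}$ be the event that both of the following hold:

- $|M(\tilde y^*_{t_{i+1}})-M(\tilde x_{t_{i+1}})|\ge c_2$;
- every trajectory that is within $a$ of $x_{t_i}$ at time $t_i$, with parameter within $a\delta$ of $q_l$, stays within $t$ of $y^*$ until time $t_{i+1}$.

Given the past, $E_{i,l}$ has probability at least $c_2/2$. So with probability at least $1-Ce^{-cR}$, for every $l$ some $E_{i,l}$ occurs. Fix $R$ so that this probability is at least $1-\eta/2$.

On this event, no $q\in\Sigma$ has $|\Delta_{t_i}|\le a$ and lag zero at all checkpoints. Indeed, choose $l$ with $|q-q_l|\le a\delta$, and choose $i$ so that $E_{i,l}$ occurs. At time $t_{i+1}$, the trajectory of $q$ would be within $t$ of both $y^*$ and $x$, with lag zero relative to both. The values of $M$ at $\tilde y^*$ and $\tilde x$ would then differ by at most $c_2/2$, a contradiction.

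*Step C.2.* Let $a'>0$ be small, so that $m'=\lceil a'T\rceil\le m$ for large $T$. For $1\le i\le I$, call a time $n\in(t_i-m',t_i]$ *bad* if some trajectory with parameter in $\mathcal B$ is within $a'$ of $x_n$ at time $n$, but farther than $a$ from $x_{t_i}$ at time $t_i$.

By Lemma B.4, each such time is bad with probability at most $Ca'(1+R)/a$. By Markov's inequality and $I\le CR$, we can fix $a'$ so that, with probability at least $1-\eta/2$, at most half of the times in each of these intervals are bad.

On that event, suppose that $q\in\mathcal B$ has $|\Delta_{t_i}|>a$ for some $i$. Then $|\Delta_n|>a'$ at no fewer than $m'/2$ times, so $L_T(q)\ge a'^3/2$. Set $\lambda=a'^3/4$.

On the intersection of the two events, the lags at all checkpoints are defined on $\mathcal B\cap\{L_T\le\lambda\}$. They are locally constant there, since the lifted phases are continuous in $q$. The subset on which they all vanish contains $p$ and misses $\Sigma$. It is therefore both open and closed in the whole set $\{L_T\le\lambda\}$. This proves part 1.

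By (14), $\mathbb P(L_T(q)>\lambda)\le C|q-p|/\lambda$, which is at most $\eta$ when $|q-p|\le r:=\eta\lambda/C$. If $L_T(q)\le\lambda$, any nonincreasing path from $q$ stays in $\{L_T\le\lambda\}$. Part 2 now follows from part 1. ∎

## D. Error Estimate

Let $p=p_o$ and $\mathcal E_T(q)=T(L_T(q)-L_T(p))$.

**Lemma D.1.** *Under Assumptions 1–4,*

$$\mathbb P(\mathcal E_T(q)\le1)\le Ce^{-cT|q-p|},\qquad\mathbb P(\mathcal E_T(q)>1)\le C\,\mathbb E\min(D_T(q),1).$$

*Proof.* Given the input, $\mathcal E_T$ is Gaussian with mean $D_T$ and variance $4\sigma^2D_T$. Hence $\mathbb Ee^{-\mathcal E_T/(4\sigma^2)}=\mathbb Ee^{-D_T/(8\sigma^2)}$, and (13) gives the first bound. For the second, use Chebyshev's inequality when $D_T\le1/2$ and the trivial bound otherwise. ∎

**Proof of Theorem 3.3.**

*Part 1.* Take $b=3/\kappa$, assume that $T$ is large, and let $q^*$ be a grid point with $\delta=|q^*-p|\le T^{-b}$. By (10) and induction, $\mathbb E[|\Delta_{jk}|^\kappa;\,j\le\tau]\le4C_1\delta^\kappa$. The first $j$ with $|\Delta_{jk}|>1/T$ satisfies $j\le\tau$. So such a $j\le T$ exists with probability at most $CT^{1+\kappa}\delta^\kappa\le C/T$.

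It follows that $\mathbb E\min(D_T(q^*),1)\le C/T$, and hence $\mathcal E_T(q^*)\le1$ with probability at least $1-C/T$. The grid has at most $CT^{bd}$ points. By Lemma D.1 and a union bound, with probability at least $1-C/T$ every grid point farther than $C(\log T)/T$ from $p$ has $\mathcal E_T>1$.

*Part 2.* Let $q_j^*$ be a point of $\mathcal G_j$ nearest to $p$. Call level $j$ *good* if $\mathcal E_{T_j}(q_j^*)\le1$ and $\mathcal E_{T_j}(q)>1$ for all $q\in\mathcal G_j$ with $|q-p|>R_j/T_j$. By Lemma D.1 and (14), level $j$ fails to be good with probability at most

$$\frac C{R_j}+CR_j^d\sum_{i\ge\lfloor R_j\rfloor}(i+1)^de^{-ci}\le\frac C{R_j}.$$

So all levels are good with probability at least $1-C/R$.

On that event, $|\hat p_j-p|\le R_j/T_j$ whenever $q_j^*$ is a candidate. It is a candidate at level $N$. At lower levels it is a candidate by induction, since

$$|q_j^*-\hat p_{j+1}|\le\frac1{R_jT_j}+\frac{R_{j+1}}{T_{j+1}}\le\frac{2R_{j+1}}{T_{j+1}}.$$

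Level $j$ has at most $CR_j^{2d}$ candidates, and each costs $T_j\le3\cdot2^{-j}T$ steps. The total is at most $CR^{2d}T$.

*Part 3.* The Kullback–Leibler divergence between the joint laws of input and data under $p$ and $q$ is $\mathbb ED_T(q)/(2\sigma^2)\le CT|q-p|$. Take $|q-p|=2c/T$, with $c$ so small that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The events $\{|\tilde p-p|<c/T\}$ and $\{|\tilde p-q|<c/T\}$ are disjoint, so one of them fails with probability at least $1/4$ under its own law. ∎

## E. Verification for Limit Cycles

We use the standard description of a hyperbolic attracting cycle (Guckenheimer, 1975; Fenichel, 1977). It has a smooth tubular neighborhood $K$ on whose boundary the vector field points strictly inward. The maps $\nu,\Gamma,\Theta$ are smooth. Under zero input, which we call *rest*,

$$\Theta(x_n,p)=\Theta(x,p)+n\nu(p),\qquad x_n-\Gamma(\Theta(x_n,p),p)\to0.\tag{15}$$

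The convergence is exponential and uniform, and it also holds for first derivatives in $(x,p)$.

The tube remains forward invariant for small $\varepsilon$ and $p$ near $p_*$. We take $\Theta(\cdot,p_*)$ as the phase in Section 4. Unless stated otherwise, $p=p_*$. At rest, with $\theta_n=\Theta(x_n)$,

$$d\Theta(x_n)A_nz=d\Theta(x)z,\qquad A_nz=(d\Theta(x)z)\,\Gamma'(\theta_n)+O(e^{-cn}|z|).\tag{16}$$

**Proof of Theorem 3.4.**

**Step E.1 (Assumption 5).** Take $\Lambda>\max(2\max|\Gamma'|,\,1/\min|d\Theta|)$. By (16), part (a) holds at rest for large $k_0$. It persists for small $\varepsilon$ and $p$ near $p_*$.

For part (b) at $p_*$, let $\mathcal R$ be the closure of the set of pairs reachable from a given pair. It is invariant under admissible inputs. Let $s\in[0,1/2]$ be the smallest phase distance in $\mathcal R$. By resting and the irrationality of $\nu$, the set $\mathcal R$ contains $(\Gamma(\theta),\Gamma(\theta+s))$ for all $\theta$, after possibly swapping the two states.

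If $s>0$, then $Z(\theta+s)-Z(\theta)$ has mean zero and, by (P1), is not identically zero. A small pulse applied where it is negative reduces the phase distance, a contradiction. Hence $s=0$, and $\mathcal R$ meets the diagonal.

**Step E.2 (Assumption 1).** Put $\bar Z(x)=\partial_u\Theta(f(x,p_*,u))|_{u=0}$ and $a=1/\max\bar Z^2$. Given a unit vector $\psi_0$, define

$$\psi_{n+1}=(\partial_xf)\psi_n-\omega_n(1-\omega_n)\,\eta_n\,\partial_uf,\qquad\eta_n=a\bar Z(x_n)\,d\Theta(x_n)\psi_n,$$

with the derivatives evaluated at $(x_n,p,\varepsilon\omega_n)$. Then $\eta_n$ depends only on $\omega_0,\dots,\omega_{n-1}$. Variation of constants gives

$$A_k\psi_0=\psi_k+\varepsilon^{-1}\sum_{n<k}\omega_n(1-\omega_n)\,\eta_n\,\partial_{\omega_n}x_k.$$

Integrating by parts in each $\omega_n$, we obtain

$$\nabla Q_p^k\phi(x)\psi_0=\mathbb E[\nabla\phi(x_k)\psi_k]-\varepsilon^{-1}\sum_{n<k}\mathbb E[(1-2\omega_n)\eta_n\phi(x_k)].\tag{17}$$

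The recursion for $\psi_n$ also makes sense at $\varepsilon=0$, $p=p_*$. There each step multiplies $d\Theta\,\psi_n$ by $1-a\omega_n(1-\omega_n)\bar Z(x_n)^2$. These factors are positive and independent, with means $1-a\bar Z(x_n)^2/6$. The averages of $\bar Z(x_n)^2$ converge uniformly to $\int Z^2>0$. Hence $\mathbb E|d\Theta\,\psi_n|\le Ce^{-cn}$.

By (16) and variation of constants,

$$\mathbb E|\psi_n|\le Ce^{-cm}+Ce^{-c(n-m)}\mathbb E|\psi_m|\qquad(m\le n).$$

Taking $m=0$ and then $m=\lfloor n/2\rfloor$ shows that $\mathbb E|\psi_n|\to0$ uniformly. Fix $k$ with $\mathbb E|\psi_k|\le1/4$. By continuity, $\mathbb E|\psi_k|\le1/2$ for small $\varepsilon$ and $p$ near $p_*$.

Fix such an $\varepsilon>0$. Subtracting a constant from $\phi$ in (17) and iterating gives

$$\|\nabla Q_p^n\phi\|_\infty\le C_3\big(2^{-n/k}\|\nabla\phi\|_\infty+\operatorname{osc}\phi\big).\tag{18}$$

Normalize $\|\nabla\phi\|_\infty=1$. By (18), all the functions $Q_p^n\phi$ are Lipschitz with a common constant $C_4$. Let $\eta=1/(8C_3C_4)$.

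The rest flow is Lipschitz uniformly in time, so inputs from Step E.1 can be padded with rest to a common length. The compactness principle then gives $m$ such that every pair is within $\eta$ at time $m$ with probability at least $c$, for all $p$ near $p_*$. Therefore

$$\operatorname{osc}Q_p^{n+m}\phi\le(1-c)\operatorname{osc}Q_p^n\phi+cC_4\eta.$$

For large $n$, this gives $\operatorname{osc}Q_p^n\phi\le2C_4\eta$. Applying (18) to $Q_p^n\phi$ yields $\|\nabla Q_p^{2n}\phi\|_\infty\le1/2$ for a fixed large $n$. Iteration proves Assumption 1 near $p_*$.

**Step E.3 (Assumption 4 at $p_*$).** Suppose it fails for some $v\ne0$. Then $\ell(x)z=\varphi(x)$ on the closure $\mathcal R$ of a reachable set of pairs $(x_n,z_n)$. On $\mathcal R$, define $w=\partial_x\Theta\,z+\partial_v\Theta$. By (15), at rest,

$$w_n=w_0+n\,\partial_v\nu,\qquad z_n=w_n\Gamma'(\theta_n)+\partial_v\Gamma(\theta_n)+o(1).$$

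Since $\ell=d\Theta+d\chi$ has integral 1 around the cycle, there is $\theta_*$ with $\ell(\Gamma(\theta_*))\Gamma'(\theta_*)\ne0$. Rest from any point of $\mathcal R$, and pass to times at which $\theta_n\to\theta_*$. Along these times, the identity $\ell(x_n)z_n=\varphi(x_n)$ forces $w_n$ to converge to a number $w_*$ that does not depend on the starting point. Hence $\partial_v\nu=0$ and $w\equiv w_*$ on $\mathcal R$.

Resting also shows that $\mathcal R$ contains $(\Gamma(\theta),\,w_*\Gamma'(\theta)+\partial_v\Gamma(\theta))$ for every $\theta$. A pulse of size $u$ applied there changes $w$ by $u(w_*Z'+\partial_vZ)(\theta)+O(u^2)$. Since $w$ is constant on $\mathcal R$, we get $w_*Z'+\partial_vZ\equiv0$, contrary to (P2).

**Step E.4 (Assumption 2).** Choose $\theta_*$ with $Z'(\theta_*)<0$. For a small $u\in(0,\varepsilon]$, the map $\theta\mapsto\Theta(f(\Gamma(\theta),p_*,u))$ has derivative in $(0,1)$ at $\theta_*$. Take a unit vector $z\in\mathcal C_x$. By (16), a long rest ending near $\Gamma(\theta_*)$, followed by this pulse, multiplies $d\Theta\,A_nz$ by a positive factor bounded above by a constant less than 1. Repeating this and then resting makes $A_nz$ arbitrarily small.

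By Lemma B.3, $\varrho_j=\ell(x_{jk_0})A_{jk_0}z/\ell(x)z$ is a positive martingale. By the compactness principle, it falls below $1/2$ by some fixed index $j_0$ with probability at least $c$. Use the inequality $\sqrt t\le(1+t)/2-c\mathbf 1\{t\le1/2\}$ at the first such index, stopped at $j_0$, and Jensen's inequality afterwards. This gives $\mathbb E\varrho_{j_0}^{1/2}\le1-c$.

Iterating, $\mathbb E|A_{jk_0}z|^{1/2}\to0$ uniformly. Every unit vector is a difference of two bounded vectors in $\mathcal C_x$, so $\sup_x\mathbb E\|A_n\|^{1/2}<1$ for some $n$. This persists near $p_*$, and Jensen's inequality gives Assumption 2.

**Step E.5 (Nearby parameters and Assumption 3).** By (10) with $\delta=0$, any two states within distance $r$ can be brought arbitrarily close. By Step E.1 and the compactness principle, any two states can be brought within $r$ when $p$ is near $p_*$. So Assumption 5(b) holds near $p_*$.

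By Step E.3 and the compactness principle, (6) holds near $p_*$. Suppose Assumption 4 fails at such a $p$, for some $v$ which we may scale to unit length. Then $\zeta_n=\bar\varphi(x_n)$ for a continuous $\bar\varphi$, and so

$$\zeta_n+j\beta v=Q_p^j\bar\varphi(x_n)\to\mu_p(\bar\varphi)\qquad(j\to\infty).$$

Hence $\zeta_n$ takes one constant value for all $n$ and all inputs. By Lemma A.1, some input gives $|z_n|\le R_0$. Restarting from there contradicts (6).

Finally, suppose Assumption 3 fails on arbitrarily small boxes. Time-one maps are injective, so the two indistinguishable trajectories have parameters $p\ne q$. They coincide from time 1 on. Thus $f(\cdot,p,u)=f(\cdot,q,u)$ for all $u\in[0,\varepsilon]$ along all admissible trajectories from some state. Divide by $|p-q|$ and pass to a subsequential limit. We obtain a state and a unit vector $v$ with $B_nv=0$ at $p_*$ for all $n$ and all inputs. This contradicts Step E.3. ∎

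**Proof of Corollary 3.5.** In darkness, $y_3$ decouples and decays, and $y_2$ solves a van der Pol equation. By the classical Liénard theory, there is a unique cycle for all $\gamma,\Omega>0$, and it is hyperbolic and attracting. Put $\theta=0$ where $y_1=0$ and $y_2>0$.

Let $(q_1,q_2)$ be $2\pi$ times the gradient of $\Theta$ on the cycle. Up to a constant factor,

$$Z(\theta)=\int_0^1Z_0(\theta+\nu t)\,dt,\qquad Z_0=G(1-0.4y_1)(1-0.4y_2)(q_1-ky_1q_2).$$

For irrational $\nu$, this averaging multiplies each Fourier coefficient by a nonzero number. It therefore suffices to show two things for almost every $p$:

- the first Fourier coefficient of $Z_0$ is nonzero;
- the five vectors $(\partial_{p_i}\nu,\partial_{p_i}Z_0)$ and $(0,Z_0')$ in $\mathbb R\times L^2$ have nonzero Gram determinant.

Both quantities are real analytic on the connected set $(\Omega,\gamma,G,k)\in(0,\infty)^3\times\mathbb R$. So we only need to show that neither vanishes identically.

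Rescale time by $\pi/12$. For small $\gamma$, the averaged equations are $\dot r=\frac\gamma2r(1-r^2)$ and $\dot\phi=\Omega$. After division by $\gamma$, the displacement of the return map has a simple zero at $r=1$, $\gamma=0$. Likewise, the monodromy matrix minus the identity, divided by $\gamma$, has simple eigenvalues there. Hence the cycle and $(q_1,q_2)$ extend analytically to $\gamma=0$.

Take $\Omega=G=1$, $k=0$ and $\phi=2\pi\theta$. The cycle and its adjoint solve

$$\ddot y_1+y_1=\gamma(y_2-\tfrac43y_2^3),\qquad\ddot q_1+q_1=-\gamma(1-4y_2^2)q_2,$$

with $y_2=\dot y_1$ and $q_2=\dot q_1$. To first order in $\gamma$, the right-hand sides are $-\frac\gamma3\cos3\phi$ and $-\gamma\sin3\phi$. So $\partial_\gamma\nu=0$ at $\gamma=0$. Up to first harmonics of order $\gamma$ and terms of order $\gamma^2$,

$$y_1=\sin\phi+\tfrac\gamma{24}\cos3\phi,\qquad y_2=\cos\phi-\tfrac\gamma8\sin3\phi,\qquad q_1=\cos\phi+\tfrac\gamma8\sin3\phi.$$

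At $\gamma=0$, only $\Omega$ changes $\nu$ to first order. The other four functions are trigonometric polynomials in $\phi$:

- $\partial_\gamma Z_0$ has degree 5, with leading term coming from $\frac{0.16}{24}\cos3\phi\cos^2\phi$;
- $\partial_kZ_0=(1-0.4\sin\phi)(1-0.4\cos\phi)\sin^2\phi$ has degree 4;
- $\partial_GZ_0=Z_0$ and $Z_0'$ have degree 3 and are orthogonal.

The five vectors are thus linearly independent. The coefficient of $\cos\phi$ in $Z_0$ equals 1. Both properties persist for small $\gamma>0$, so (P1) and (P2) hold almost everywhere. The analytic function $\nu$ is nonconstant, so it is irrational almost everywhere.

Finally, $y_3$ does not depend on $p$. Omitting it from the observations changes neither $D_T$ nor $\mathcal E_T$. ∎
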